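# Building Diagonal-Circulant Neural Networks that Keep Their Lipschitz Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of diagonal and circulant matrices make neural networks compact, and the product of the spectral norms of the layers certifies their robustness. However, splitting a weight matrix into structured factors can inflate this certificate by a factor that grows with the width. We show that the inflation can be avoided entirely, at a depth that depends only on the rank.

First, we prove that in every dimension, three unitary diagonal-circulant layers send the first basis vector exactly to any prescribed unit vector. It follows that every complex matrix of rank $k\ge1$ is a product of $24k-11$ diagonal and circulant matrices whose norms multiply to its own norm. Secondly, we obtain such a decomposition with $O(k)$ real factors for real matrices of size $n\geq3$. Both orders are optimal: at least $4k+1$ factors are needed when $n$ is large. As a consequence, a dense ReLU network agrees on any bounded set with a diagonal-circulant network that has the same width, the same certificate, and a depth linear in the total rank.

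## 1 Introduction

### 1.1 Context and Motivation

The thesis of Araujo (2021) uses structured matrices for two purposes. Its fourth chapter obtains compact networks from diagonal and circulant matrices, and approximates a complex $n\times n$ matrix of rank $k$ with $4k+1$ such factors when $k$ divides $n$. Its fifth chapter obtains robust networks by controlling the product of the spectral norms of the layers, which bounds the Lipschitz constant. We call this product the *certificate* of the network.

The two approaches look well matched, because the norm of a diagonal or circulant matrix takes at most one Fourier transform to compute. Yet the first can ruin the second. For unit vectors $u,v$, the construction of the thesis reads
$$uv^*=\operatorname{diag}(u)\,J\,(e_0e_0^*)\,J\,\operatorname{diag}(v)^*,$$
where $J$ is the all-ones matrix. The left-hand side has norm $1$, while the norms on the right multiply to $n^2\|u\|_\infty\|v\|_\infty\ge n$.

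### 1.2 Problem Statement and Contributions

This example leads to two questions:

1. *Can a matrix be split into diagonal and circulant factors whose norms multiply to its own norm, with a number of factors that depends only on its rank?*
2. *How many factors does this requirement force?*

The answer to the first question is yes, and the answer to the second is $\Theta(k)$, uniformly in $n$. The decompositions are exact and need no divisibility assumption. With $\delta=3k(k-1)/(n-1)$, our bounds are the following.

| Factors | Necessary in the worst case | Sufficient |
|---|---|---|
| complex, $n\ge 2$ | $4k+1-\delta$ | $24k-11$ |
| real, $n\ge3$ | $8k-1-2\delta$ | $ck$, with $c$ an absolute constant |

**Outline.** Sections 2 and 3 give the background and the related work. Section 4 treats complex matrices and Section 5 real ones. Section 6 proves the lower bounds, and Section 7 transfers the decompositions to neural networks.

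## 2 Background

Coordinates are indexed by $0,\dots,n-1$ modulo $n$, and $e_0,\dots,e_{n-1}$ is the standard basis. We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $F$ be the unitary Fourier matrix, $F_{jx}=n^{-1/2}e^{-2\pi ijx/n}$. The circulant matrices are the matrices $F^*\Lambda F$ with $\Lambda$ diagonal.

**Definition 2.1 (Lossless decomposition).** A *decomposition of length $m$* of a nonzero matrix $M$ is an identity $M=A_m\cdots A_1$ in which each $A_i$ is diagonal or circulant. Its *overhead* is $\prod_i\|A_i\|/\|M\|\ge1$. It is *lossless* if the overhead equals $1$.

Adjacent factors of the same kind can be merged without increasing the overhead.

**Definition 2.2 (Spectrally flat vector).** A vector $g\in\mathbb C^n$ is *spectrally flat* if $|(Fg)_j|=n^{-1/2}$ for all $j$.

Such a vector equals $Ce_0$, where $C$ is the unitary circulant matrix with eigenvalues $(Fg)_j/(Fe_0)_j$.

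For a unit vector $p$ and $|\lambda|=1$, the *reflection* $R(p,\lambda)=I+(\lambda-1)pp^*$ is unitary and fixes $p^\perp$. We use two standard facts about reflections.

**Lemma 2.1.**

1. *If $U$ is unitary and $p=Ue_0$, then $R(p,\lambda)=U\operatorname{diag}(\lambda,1,\dots,1)U^*$.*
2. *If $q\ne u$ are unit vectors and $p=(u-q)/\|u-q\|$, then $R(p,\lambda)q=u$ for some $\lambda$ with $|\lambda|=1$. If $q$ and $u$ are real, then $\lambda=-1$.*

**Proof of Lemma 2.1.** The first claim is immediate. For the second, $q$ and $u$ have the same norm and the same projection on $p^\perp$. Hence the distinct numbers $p^*u$ and $p^*q$ have the same modulus, and we take $\lambda=p^*u/p^*q$. ∎

## 3 Related Work

### 3.1 Related Work on Diagonal-Circulant Decompositions

Huhtanen and Perämäki (2015) factor a generic complex matrix into $2n-1$ diagonal and circulant matrices. The rank-based count $4k+1$ is due to Araujo et al. (2020) and Araujo (2021). Neither result controls the norms of the factors. Margaryan and Hamelryck (2026) derive Lipschitz bounds from the exact norms of circulant layers. Our question concerns what such layers can represent under a prescribed bound.

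### 3.2 Related Work on Unitary Factors

In optics, a unitary diagonal matrix is called a phase mask. Idel and Wolf (2015) decompose any unitary matrix into masks and Fourier transforms of varying sizes. With transforms of one even size $n$, López Pastor et al. (2021) use $6n+1$ masks, and Girouard and Quesada (2025) use $2n+5$. These counts grow with $n$ even if only $k$ columns are prescribed. Kupianskyi et al. (2022) work with many more pixels than modes, that is $n\gg k$, and describe the minimal number of masks needed to sort given modes as open.

The case $k=1$ is state preparation in quantum computing. Irani et al. (2022), Rosenthal (2024) and Gosset et al. (2024) reduce it to a bounded number of diagonal unitaries, but their circuits are approximate and use auxiliary qubits. Within the original space, Gosset et al. reach a constant overlap with the target using two sign matrices.

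### 3.3 Discussion

Our decompositions are exact, stay in dimension $n$, and have a length independent of $n$. For a full unitary matrix of even size, the count of Girouard and Quesada remains smaller than ours.

Several of our tools are borrowed.

- Lemma 4.2 is a version of the theorem of de Leeuw, Kahane and Katznelson (1977) on bounded functions with large Fourier coefficients. The idea of maximizing a convex functional over signs and taking its gradient is due to Nazarov (1998), after Bang (1951). We need a function of *constant modulus* together with the *constant $2$*. We obtain both from the maximum principle, and we do not know an earlier statement in this form.
- Passing from a sum of two vectors to a product of reflections is exact amplitude amplification (Brassard et al., 2002).
- The reduction from $k$ vectors to one goes back to Householder (1958) and, for circuits, to Knill (1995).
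- The real case uses the discrepancy theorem of Spencer (1985), and Section 7 uses the bias construction of Araujo (2021).

## 4 Lossless Decomposition of Complex Matrices

### 4.1 Reaching Any Unit Vector with Three Layers

We begin with a single vector.

**Theorem 4.1 (Three unitary layers).** *For every $n$ and every unit vector $u\in\mathbb C^n$, there exist unitary diagonal matrices $D_1,D_2,D_3$ and unitary circulant matrices $C_1,C_2,C_3$ such that*
$$u=D_3C_3\,D_2C_2\,D_1C_1\,e_0 .$$

The proof rests on two lemmas. The first gives a lower bound on how much a mean distance drops when we move from a circle into the disc.

**Lemma 4.1.** *Let $b_0,\dots,b_{n-1}\in\mathbb C$, let $a>0$, and set $\varphi(\zeta)=\frac1n\sum_j|\zeta-b_j|$. Suppose that $\varphi\le1$ on the disc $|\zeta|\le a$, and let $\mu$ be the maximum of $\varphi$ on the circle $|\zeta|=a$. Then*
$$\varphi(\zeta)\le\mu-\frac{a^2-|\zeta|^2}{4}\qquad\text{for }|\zeta|\le a.$$

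**Proof of Lemma 4.1.** For $\varepsilon>0$, let $r_j(\zeta)=(|\zeta-b_j|^2+\varepsilon^2)^{1/2}$ and $\varphi_\varepsilon=\frac1n\sum_jr_j$, so that $\varphi\le\varphi_\varepsilon\le\varphi+\varepsilon$. The planar Laplacian of $r_j$ is $1/r_j+\varepsilon^2/r_j^3$. By the inequality between the arithmetic and harmonic means, we have on the disc
$$\Delta\varphi_\varepsilon\ge\frac1n\sum_j\frac1{r_j}\ge\frac1{\varphi_\varepsilon}\ge\frac1{1+\varepsilon}.$$
Since $\Delta|\zeta|^2=4$, the function $\varphi_\varepsilon(\zeta)-|\zeta|^2/(4+4\varepsilon)$ is subharmonic there. By the maximum principle, it is at most $\mu+\varepsilon-a^2/(4+4\varepsilon)$. Now let $\varepsilon\to0$. ∎

**Lemma 4.2 (Domination by a spectrally flat vector).** *For every unit vector $u\in\mathbb C^n$, there exists a spectrally flat vector $g$ with $|u_x|\le2|g_x|$ for all $x$.*

**Proof of Lemma 4.2.** Let $\Phi(y)=n^{-1/2}\|Fy\|_1$, and let $z$ maximize $\Phi$ on the compact set $\{y:|y_x|=|u_x|\text{ for all }x\}$. Choose a spectrally flat $g$ such that $(Fg)_j$ has the same argument as $(Fz)_j$ whenever the latter is nonzero. Since $F$ is unitary,
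$$\operatorname{Re}g^*z=\Phi(z),\qquad \operatorname{Re}g^*y\le\Phi(y)\le\|y\|\quad\text{for all }y.\tag{1}$$

Fix $x$ with $a=|u_x|>0$, and let $z(\zeta)$ be the vector $z$ with its $x$-th entry replaced by $\zeta$. We can write $(Fz(\zeta))_j=F_{jx}(\zeta-b_j)$, where $b_j$ does not depend on $\zeta$. Because $|F_{jx}|=n^{-1/2}$,
$$\Phi(z(\zeta))=\frac1n\sum_j|\zeta-b_j|.$$
For $|\zeta|\le a$, this function is at most $\|z(\zeta)\|\le1$. By the choice of $z$, its maximum on $|\zeta|=a$ is $\Phi(z)$. For $0\le t<1$, equation (1) and Lemma 4.1 therefore give
$$\Phi(z)-(1-t)a|g_x|\le\operatorname{Re}g^*z(tz_x)\le\Phi(z(tz_x))\le\Phi(z)-\frac{(1-t^2)a^2}{4}.$$
Thus $|g_x|\ge(1+t)a/4$, and we let $t\to1$. ∎

The constant $2$ is exactly what allows us to write $u$ as a sum of two unit vectors, each reachable with one layer.

**Proof of Theorem 4.1.** Take $g=Ce_0$ from Lemma 4.2, with $C$ unitary and circulant. Every complex number of modulus at most $2$ is a sum of two numbers of modulus $1$. Hence there are unitary diagonal matrices $D,D'$ with
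$$u=p+q,\qquad p=DCe_0,\qquad q=D'Ce_0 .$$
The vectors $u$, $q$ and $p=u-q$ all have norm $1$. By Lemma 2.1, $u=R(p,\lambda)q$ for some $|\lambda|=1$, and $R(p,\lambda)=DC\Lambda C^*D^*$ with $\Lambda=\operatorname{diag}(\lambda,1,\dots,1)$. Therefore
$$u=(DC)\,(\Lambda C^*)\,(D^*D'C)\,e_0 .\qquad∎$$

### 4.2 Extending the Result to Matrices of Rank k

Each further vector costs one reflection, and Theorem 4.1 bounds the length of every reflection.

**Proposition 4.1.** *Let $u_0,\dots,u_{k-1}\in\mathbb C^n$ be orthonormal. There exists a matrix $U$ with $Ue_j=u_j$ for all $j<k$ that is an alternating product of $12k-6$ unitary diagonal and circulant matrices, the leftmost being diagonal.*

**Proof of Proposition 4.1.** The case $k=1$ is Theorem 4.1. By that theorem and Lemma 2.1, every reflection is an alternating product of $13$ unitary factors, with a diagonal factor at each end.

Suppose that $U'$ handles the first $k-1$ vectors, and let $q=U'e_{k-1}$. Both $q$ and $u_{k-1}$ are orthogonal to $u_0,\dots,u_{k-2}$. Lemma 2.1 thus gives a reflection $R$ that sends $q$ to $u_{k-1}$ and fixes the earlier vectors. If $q=u_{k-1}$, we take $R=I$. After merging two adjacent diagonal factors, $U=RU'$ has $12$ more factors than $U'$. ∎

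In optical terms, $12k-6$ masks coupled by Fourier transforms sort any $k$ orthonormal modes exactly, whatever the number of pixels. We can now answer the first question over $\mathbb C$.

**Theorem 4.2 (Lossless rank-based decomposition).** *Every $M\in\mathbb C^{n\times n}$ of rank $k\ge1$ has a lossless decomposition of length $24k-11$. The middle factor is the diagonal matrix of singular values of $M$, and all other factors are unitary.*

**Proof of Theorem 4.2.** Let $M=\sum_{j<k}\sigma_ju_jv_j^*$ be a singular value decomposition. Proposition 4.1 gives $U$ and $V$ with $Ue_j=u_j$ and $Ve_j=v_j$ for $j<k$. Then $M=U\Sigma V^*$ with $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_{k-1},0,\dots,0)$. This product has $2(12k-6)+1$ factors, and their norms multiply to $\|\Sigma\|=\|M\|$. ∎

**Remark.** This section only uses that $F$ is unitary with entries of modulus $n^{-1/2}$. Its results therefore hold for doubly-block circulant matrices and for the Walsh–Hadamard transform. In particular, six diagonal unitaries alternating with layers of Hadamard gates prepare any state of any number of qubits, exactly and without auxiliary qubits.

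## 5 Extending the Decomposition to Real Matrices

Diagonal-circulant networks are trained with real weights. The proof above does not adapt directly, because a real orthogonal diagonal matrix is a *sign matrix*, with entries $\pm1$ and no continuous parameter.

In fact, the statement is false for $n=2$. Consider a lossless decomposition of a rotation, with all factors scaled to norm $1$. Taking determinants shows that every factor is orthogonal. Real orthogonal $2\times2$ matrices that are diagonal or circulant are signed permutations, so they cannot produce the rotation by $\pi/4$. This is the only exceptional size.

**Theorem 5.1 (Lossless real decomposition).** *There is an absolute constant $c$ such that, for all $n\ge3$, every $M\in\mathbb R^{n\times n}$ of rank $k\ge1$ has a lossless decomposition of length at most $ck$. One factor is the diagonal matrix of singular values, and the others are sign matrices or real orthogonal circulant matrices.*

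We call the last two kinds of matrices *orthogonal factors*. For a unit vector $u\in\mathbb R^n$, let $L(u)$ be the least number of orthogonal factors whose product sends $e_0$ to $u$, with $L(u)=\infty$ if there is no such product. By Lemma 2.1, $R(u,-1)$ is a product of at most $2L(u)+1$ orthogonal factors. Our goal is to bound $L$.

Let $h=\lfloor(n-1)/2\rfloor\ge1$. For $1\le j\le h$, let $P_j$ be the projection on the plane with orthonormal basis
$$c_j(x)=\sqrt{2/n}\,\cos(2\pi jx/n),\qquad s_j(x)=\sqrt{2/n}\,\sin(2\pi jx/n).$$
Let $H$ be the sum of these mutually orthogonal planes, let $N=H^\perp$, and write $P_H,P_N$ for the projections. A map that rotates each plane by an arbitrary angle and fixes $N$ commutes with the cyclic shift, so it is an orthogonal circulant matrix. Note also that $\|P_je_0\|^2=2/n$.

We will use the following theorem.

**Theorem 5.2 (Spencer, 1985).** *There is an absolute constant $K_0\geq 1$ such that, for $1\le r\le n$ and every $A\in[-1,1]^{n\times r}$, some $d\in\{-1,1\}^r$ satisfies $\|Ad\|_\infty\le K_0\sqrt{r\log(2n/r)}$.*

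The next three lemmas treat vectors of $H$ with a bounded spectrum, then all of $H$, then all of $\mathbb R^n$.

**Lemma 5.1.** *Let $u\in H$ be a unit vector with $\|P_ju\|\le K\sqrt{2/n}$ for all $j$. Then $L(u)\le6\lceil K/2\rceil+1$.*

**Proof of Lemma 5.1.** Set $t=\lceil K/2\rceil$ and $\theta=\pi/(8t+2)$, so that $\sin\theta\le1/K$. We can therefore choose $y\in\mathbb R^n$ with
$$P_Ny=P_Ne_0,\qquad P_jy\perp P_ju,\qquad\|P_jy\|^2=\frac2n-\sin^2\theta\,\|P_ju\|^2\quad(1\le j\le h).$$
The vectors $w_\pm=y\pm(\sin\theta)u$ satisfy $P_Nw_\pm=P_Ne_0$ and $\|P_jw_\pm\|=\|P_je_0\|$. Hence $w_\pm=C_\pm e_0$ for orthogonal circulant matrices $C_\pm$.

Since $y\perp u$, the unit vectors $w_\pm$ lie at angles $\pm\theta$ from $y$ in the plane spanned by $y$ and $u$. The matrix $Q=R(w_+,-1)R(w_-,-1)$ rotates this plane by $4\theta$ and is a product of six orthogonal factors. As $(4t+1)\theta=\pi/2$, we get $u=Q^tC_+e_0$. ∎

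**Lemma 5.2.** *For every unit vector $u\in H$, there exist an orthogonal circulant matrix $C$ and a sign matrix $D$ such that $DCu\in H$ and $\|P_jDCu\|\le70K_0\sqrt{2/n}$ for all $j$.*

**Proof of Lemma 5.2.** For any signs $\varepsilon_j$, the vector $v=\sum_j\varepsilon_j\|P_ju\|s_j$ has the form $Cu$. For independent uniform signs,
$$\mathbb E\,v_x^4\le3\Big(\sum_j\|P_ju\|^2s_j(x)^2\Big)^2\le\frac{12}{n^2}.$$
We may thus fix the signs so that $\sum_{x=1}^hv_x^4\le6/n$.

The vector $v$ is odd, meaning that $v_{-x}=-v_x$. We take $D=\operatorname{diag}(d)$ with $d_{-x}=d_x$. Then $Dv$ is also odd, so it lies in the span of the $s_j$, and
$$\|P_jDv\|=2\sqrt{2/n}\;\Big|\sum_{x=1}^hd_xv_x\sin(2\pi jx/n)\Big|.\tag{2}$$

Partition $\{1,\dots,h\}$ into $T_0=\{x:\sqrt n|v_x|\le2\}$ and $T_l=\{x:2^l<\sqrt n|v_x|\le2^{l+1}\}$ for $l\ge1$. The sizes $r_l=|T_l|$ satisfy $r_l\le6n\cdot16^{-l}$. This is trivial for $l=0$ and follows from the fourth-moment bound for $l\geq 1$. For nonempty $T_l$, the inequality $\log y\le4y^{1/4}$ gives
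$$\sqrt{r_l\log(2n/r_l)}\le2r_l^{3/8}(2n)^{1/8}\le5\sqrt n\,2^{-3l/2}.$$
Apply Theorem 5.2 to the matrix with entries $2^{-l-1}\sqrt n\,v_x\sin(2\pi jx/n)$, for $0\le j<n$ and $x\in T_l$. It provides signs on $T_l$ for which this set contributes at most $10K_02^{-l/2}$ in absolute value to the sum in (2), for every $j$. These bounds add up to less than $35K_0$. ∎

By Lemmas 5.1 and 5.2, every unit vector $u\in H$ satisfies $L(u)\le L_H$, where $L_H=6\lceil35K_0\rceil+3$.

**Lemma 5.3.** *Every unit vector $u\in\mathbb R^n$ satisfies $L(u)\le5L_H+5$.*

**Proof of Lemma 5.3.** Consider the one or two residue classes modulo $\gcd(n,2)$. They have a common size $q\ge2$, and their normalized indicator vectors $\nu_i$ form an orthonormal basis of $N$. A uniformly random sign matrix $D$ gives $\mathbb E\|P_NDu\|^2=1/q\le1/2$. After one factor, we thus have a unit vector $v$ with
$$\|P_Nv\|\le\|P_Hv\|.\tag{3}$$

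We remove the components along the $\nu_i$ one at a time. Let $S$ be a sign matrix that flips $\lfloor q/2\rfloor$ coordinates of class $i$ and nothing else. Then $S\nu_i=\eta\nu_i+y$, where $\eta\in\{0,1/q\}$, $y\in H$ and $\|y\|=\sqrt{1-\eta^2}\ge\eta$.

By (3), we have $|\eta\langle v,\nu_i\rangle|\le\|y\|\,\|P_Hv\|$. Since $\dim H\ge2$, there is a unit vector $v'$ with
$$P_Nv'=P_Nv,\qquad\langle v',y\rangle=-\eta\langle v,\nu_i\rangle .$$
As $v'-v\in H$, Lemma 2.1 sends $v$ to $v'$ with at most $2L_H+1$ factors. Moreover, $\langle Sv',\nu_i\rangle=\langle v',S\nu_i\rangle=0$, and the component along the other basis vector of $N$, if there is one, is unchanged. In particular, $Sv'$ satisfies (3), and the step can be repeated.

At most $1+2(2L_H+2)$ factors therefore send $u$ into $H$. Their inverses are orthogonal factors, so $L(u)\le L_H+4L_H+5$. ∎

**Proof of Theorem 5.1.** By Lemma 5.3, every real reflection is a product of at most $10L_H+11$ orthogonal factors. Started from the identity, the induction of Proposition 4.1 sends $e_0,\dots,e_{k-1}$ to any real orthonormal family with at most $k$ real reflections. A real singular value decomposition then gives $M=U\Sigma V^\top$ with at most $2k(10L_H+11)+1$ factors. All of them except $\Sigma$ are orthogonal. ∎

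## 6 Analysis of the Tightness of the Bounds

We now turn to the second question. A direct parameter count only forces about $2k$ factors when $n\gg k$. Losslessness doubles this number, because for a partial isometry only the phases of the factors act as free parameters.

**Theorem 6.1 (Lower bound on the length).** *Let $n\ge2$, $1\le k\le n$ and $\delta=3k(k-1)/(n-1)$. If every complex $n\times n$ matrix of rank $k$ has a lossless decomposition of length at most $m$, then $m\ge4k+1-\delta$. For real matrices and real factors, the same hypothesis implies $m\ge8k-1-2\delta$.*

**Proof of Theorem 6.1.** Consider the partial isometries $M=XY^*$, where $X,Y\in\mathbb C^{n\times k}$ have orthonormal columns. The pair $(X,Y)$ is unique up to a common $k\times k$ unitary matrix. These matrices therefore form a set of real dimension $2(2nk-k^2)-k^2=4nk-3k^2$.

Let $M=A_m\cdots A_1$ be lossless, padded with identities if necessary and scaled so that every $\|A_i\|=1$. Each $A_i$ is normal. Let $B_i$ be obtained from it by replacing every eigenvalue of modulus less than $1$ by $0$, and set $B=B_m\cdots B_1$.

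We claim that $B$ determines $M$. If $A_i$ or $B_i$ preserves the norm of a vector, that vector lies in the span of the eigenvectors with unimodular eigenvalues, where $A_i$ and $B_i$ agree. A product of contractions preserves the norm of a vector only if every step does. Hence $M$ and $B$ preserve the norms of the same vectors and agree on them. These vectors form the subspace $\ker(I-B^*B)$, and the partial isometry $M$ vanishes on its orthogonal complement. Thus
$$M=B\,\Pi_{\ker(I-B^*B)},$$
where $\Pi$ denotes orthogonal projection. This is a semialgebraic function of $B$, and such functions do not increase dimension (Bochnak et al., 1998, Theorem 2.8.8).

It remains to count the parameters of $B$. There are finitely many choices for the kind of each factor and the positions of its zero eigenvalues. Since $M$ has rank $k$, there are at least $n-k$ zero eigenvalues in total, which leaves at most $mn-(n-k)$ phases. Moving scalars between factors lets us fix one phase in each of $B_1,\dots,B_{m-1}$. Hence $B$ ranges in a semialgebraic set of dimension at most
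$$mn-(n-k)-(m-1)=(m-1)(n-1)+k.$$
We conclude that $(m-1)(n-1)\ge4nk-3k^2-k=(4k-\delta)(n-1)$.

In the real case, the partial isometries have dimension
$$2\Big(nk-\frac{k(k+1)}2\Big)-\frac{k(k-1)}2=\frac{(4k-\delta)(n-1)}2 .$$
A real diagonal $B_i$ has no free phase, and a real circulant one has at most $(n-1)/2$. After merging, at most $(m+1)/2$ factors are circulant. Therefore $(m+1)/2\ge4k-\delta$. ∎

Since $\delta\le3k$, both bounds are at least $k$. Theorems 4.2 and 5.1 thus have the optimal order over their whole range of $n$ and $k$.

In rank one, we can also determine the exact length at which the overhead becomes bounded.

**Proposition 6.1.** *Every complex matrix of rank one has a decomposition of length $5$ with overhead at most $4$. For every $n$, there is a matrix of rank one all of whose decompositions of length at most $4$ have overhead at least $\sqrt n/2$.*

**Proof of Proposition 6.1.** By Lemma 4.2, unit vectors $u,v$ can be written $u=DCe_0$ and $v=D'C'e_0$, with $C,C'$ unitary circulant and $D,D'$ diagonal of norm at most $2$. The identity $uv^*=DC(e_0e_0^*)C'^*D'^*$ proves the first claim.

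For the second, let $u$ be the normalization of $e_0+n^{-1/2}(1,\dots,1)^\top$. Then $Fu=u$, no entry of $u$ vanishes, and $u_0^2\ge1/2$. By merging factors, padding, and taking adjoints if needed, a decomposition of length at most $4$ can be written
$$uu^*=D_1C_1D_2C_2,\qquad C_i=F^*\Lambda_iF .$$
As $u$ and $Fu$ have no zero entry, $D_1$ and $C_2$ are invertible. Hence $C_1D_2$ has rank one.

Let $S$ and $T$ be the supports of the diagonals of $\Lambda_1$ and $D_2$. The submatrix of $F$ on $S\times T$ has rank one, so its Frobenius norm equals its spectral norm, which is at most $1$. This gives $|S||T|\le n$.

Finally, $u_0^2$ is the $(0,0)$ entry of $uu^*F^*=D_1F^*\Lambda_1FD_2F^*\Lambda_2$. If $\omega$ is the overhead, this entry is a sum of $|S||T|$ terms of modulus at most $\omega n^{-3/2}$. Thus $1/2\le\omega/\sqrt n$. ∎

## 7 From Lossless Decompositions to Certified Neural Networks

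A dense network $f$ of width $n$ is a composition of layers $x\mapsto\rho(W_ix+b_i)$ with nonzero $n\times n$ matrices $W_i$. Here $\rho$ is the ReLU, applied separately to real and imaginary parts in the complex case. The last activation may be omitted. The *total rank* is $\kappa=\sum_i\operatorname{rank}W_i$, and the certificate is $\operatorname{Cert}(f)=\prod_i\|W_i\|$. The network is *diagonal-circulant* if every weight matrix is the product of a diagonal and a circulant matrix.

**Corollary 7.1 (Certificate-preserving conversion).** *Let $f$ be a complex dense network of width $n$ and total rank $\kappa$, and let $\mathcal X$ be a bounded set of inputs. There exists a diagonal-circulant network $\tilde f$ of width $n$ and depth at most $12\kappa$ such that*
$$\tilde f=f\ \text{ on }\mathcal X\qquad\text{and}\qquad\operatorname{Cert}(\tilde f)=\operatorname{Cert}(f).$$
*For real networks and $n\ge3$, the same holds with a real network $\tilde f$ of depth at most $c\kappa$.*

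**Proof of Corollary 7.1.** Layers map bounded sets to bounded sets, so it suffices to convert one layer $x\mapsto\rho(Wx+b)$ with $W$ of rank $k$. Grouping the factors of Theorem 4.2 gives $W=T_s\cdots T_1$, where $s=12k-5$ and each $T_l$ is a diagonal matrix times a circulant one. In the real case, we take the factors of Theorem 5.1 as the $T_l$, padded so that $s\ge2$. In both cases, one $T_l$ has norm $\|W\|$ and the others are unitary. The certificate is therefore unchanged.

Let $\beta$ be a vector so large that $T_l\cdots T_1x+\beta$ has nonnegative entries for all $l<s$ and $x\in\mathcal X$. In the complex case, we require this of both real and imaginary parts. Give the first new layer the bias $\beta$, each intermediate layer $l$ the bias $\beta-T_l\beta$, and the last layer the bias $b-T_s\beta$. By induction, layer $l<s$ outputs $T_l\cdots T_1x+\beta$. The last layer then outputs $\rho(Wx+b)$. ∎

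For a real classifier, an input with margin $\gamma$ is certified against Euclidean perturbations of norm less than $\gamma/(\sqrt2\operatorname{Cert}(f))$ (Tsuzuku et al., 2018). The conversion keeps this radius at every point of $\mathcal X$. By comparison, the conversion of Araujo (2021) has the smaller depth $5\kappa$, but it is approximate, uses complex weights, is stated for $n$ a power of $2$, and does not bound the certificate.

## 8 Conclusion

### 8.1 Summary of the Contributions

Requiring the norms of diagonal and circulant factors to multiply to the norm of their product changes the worst-case length only by a constant factor. This length is $\Theta(k)$ for rank $k$, over $\mathbb C$ in every dimension and over $\mathbb R$ in every dimension except $2$. Diagonal-circulant networks therefore reproduce low-rank dense networks together with their layerwise robustness guarantees.

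### 8.2 Perspectives and Future Works

Three questions remain open. First, for large $n$ the optimal complex length lies between $4k+1$ and $24k-11$, and we do not know whether two layers suffice in Theorem 4.1. Secondly, the real constant $c$ given by our proof is very large, and a real analogue of Lemma 4.2 might make it practical. Finally, our results are existence statements. The proof of Lemma 4.2 only uses that $z$ is optimal in each phase separately, which suggests computing the factors by coordinate ascent, but we have not analyzed its running time.
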